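\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.85in,columnsep=0.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\EX}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\textbf{An Elementary Proof of the Lower Bound for Zero-Order Stochastic Gradient Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\Omega(\sqrt{d/T})$ lower bound of Alabdulkareem and Honorio for estimating a gradient in $d$ dimensions from $T$ noisy function values. We use an unbiased, bounded-variance oracle that is likely to answer zero to all $T$ queries, in which case the estimator cannot tell a function from its negative. The proof consists of a union bound, the variance of a sum of random signs, and the triangle inequality. It needs no packing, divergence or testing inequality. It holds in every dimension, and it raises the constant from below $0.004$ to $3/16$.
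\end{abstract}

\section{Introduction}

Many procedures in machine learning and simulation need the gradient of a function that can only be evaluated with noise. It is natural to ask how small the error can be made with $T$ evaluations in $d$ dimensions.

Alabdulkareem and Honorio \cite{AH} showed that the minimax $\ell_1$-error is $\Omega(\sqrt{d/T})$. Following \cite{ABRW}, they take an exponentially large packing of the hypercube, reduce estimation to the identification of a point of the packing, bound a KL divergence, and apply Fano's inequality. We know of no other published proof of their theorem. Later lower bounds for gradient estimation concern squared errors over classes of nonlinear functions \cite{LLZ,HLY}. The standard alternative would be Assouad's method \cite{Yu}, as used in derivative-free optimization \cite{Shamir,DJWW}. It avoids the packing, but it still needs a reduction to $d$ testing problems, a divergence bound over $T$ rounds, and an inequality relating that divergence to the testing error.

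Our argument has different ancestors. Devroye, Lerasle, Lugosi and Oliveira \cite[Theorem~3.1]{DLLO} obtain lower bounds for scalar mean estimation from two mirror-image distributions with a large common atom at zero, and this is the closest idea to ours. Unbiased oracles that are only rarely informative appear in first-order optimization \cite{ACDFSW}. Rewards with a rare large value appear in linear bandits \cite{SYKL,TSJ}, where they are analyzed with information inequalities. Averaging the alternatives against one reference run is familiar from multi-armed bandits \cite{ACFS}.

Our contribution is to let the probability of a nonzero answer be \emph{quadratic in the function value}. At any fixed point, the mean square of an average of $d$ bounded terms with random signs is $O(1/d)$. A union bound then produces the dimension factor for which \cite{AH} uses the packing and Fano's inequality. The whole proof is in Section~\ref{sec:proof}, and it relies on no outside result.

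\section{Oracle and Model Definition}

We work in the setting of \cite{AH}. Let $\sigma>0$, and let $\mathcal{F}$ be a class of differentiable functions on a nonempty set $\mathbb{S}\subset\mathbb{R}^d$. An \emph{oracle} $\phi$ answers a query $x\in\mathbb{S}$ with a random number $\phi(x,f)$ of mean $f(x)$ and variance at most $\sigma^2$, using fresh randomness at each call. The set of these oracles is $\mathcal{O}$.

A \emph{model} $\mathcal{M}\in\mathbb{M}_T$ is given a point $x^*\in\mathbb{S}$, makes $T$ queries, and outputs a vector $\widehat{\nabla}\in\mathbb{R}^d$. It may be adaptive and randomized.

\subsection{Minimax Error}

The risk of a model is its expected $\ell_1$-error, and the minimax error is
\[
\epsilon^*(\mathcal{F},\mathbb{S},\phi)
=\inf_{\mathcal{M}\in\mathbb{M}_T}\sup_{f\in\mathcal{F},\,x^*\in\mathbb{S}}
\EX\Vert\widehat{\nabla}-\nabla f(x^*)\Vert_1 .
\]

\subsection{Function Ensemble}

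We keep the hard functions of \cite{AH}. Write $x(i)$ for the $i$-th coordinate of $x$. Let $k>0$, and let $h_1,\dots,h_d$ be differentiable functions of one variable such that, for all $x\in\mathbb{S}$ and all $i$,
\begin{equation}\label{eq:h}
|h_i(x(i))|\le 2\sigma
\quad\text{and}\quad
|h_i'(x(i))|\ge k .
\end{equation}
For $\delta>0$ and $\alpha\in\{-1,+1\}^d$, put
\[
g_\alpha(x)=\frac{\delta}{d}\sum_{i=1}^d\alpha_i h_i(x(i)),
\]
and let $\mathcal{G}_\delta$ be the set of these functions. The proof in \cite{AH} concludes with the \emph{linear case}, in which $h_i(u)=u$, $\mathbb{S}=[-2\sigma,2\sigma]^d$ and $k=1$.

\section{Main Results}

Theorem~1 of \cite{AH} asserts that $\epsilon^*\ge c\sqrt{d/T}$, with $c$ independent of $T$, for classes whose members satisfy
\begin{equation}\label{eq:class}
|f(x)|\le2\sigma
\quad\text{and}\quad
a\le|\nabla f(x)_j|\le K
\end{equation}
for all $x$ and $j$, where $a,K>0$ are fixed. Two conventions are left out of that statement but used in its proof, and neither can be dropped. First, $\mathcal{F}$ must contain the hard functions, since a class with one member has $\epsilon^*=0$. Second, the bound is for a worst-case oracle in $\mathcal{O}$, since $d$ noiseless queries determine a linear function. We state the theorem with both conventions made explicit.

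\begin{theorem}\label{thm:main}
There is an oracle $\phi\in\mathcal{O}$ with the following property. For all $d,T\ge1$, all $0<\delta\le\frac14\sqrt{d/T}$, and every class $\mathcal{F}\supseteq\mathcal{G}_\delta$,
\[
\epsilon^*(\mathcal{F},\mathbb{S},\phi)\ge\frac34\,k\delta .
\]
In particular, for $\delta=\frac14\sqrt{d/T}$,
\[
\epsilon^*(\mathcal{F},\mathbb{S},\phi)\ge\frac{3k}{16}\sqrt{\frac dT}.
\]
\end{theorem}

Condition \eqref{eq:class} is allowed but not needed. For comparison, the argument of \cite{AH} gives $k\delta/18$ at a smaller value of $\delta$, which amounts to less than $0.004\,k\sqrt{d/T}$. It also requires $\delta\le1/4$ and $d\ge11$.

The slopes of the hard functions shrink as $T$ grows, here as in \cite{AH}, so no single class satisfying \eqref{eq:class} contains them for all $T$. A translation repairs this, and gives one class and one oracle for every $T$.

\begin{theorem}\label{thm:fixed}
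Let $\mathbb{S}=[-2\sigma,2\sigma]^d$ and $0<a<b$. Suppose that $\mathcal{F}$ contains $x\mapsto\langle\theta,x\rangle$ for all $\theta\in[a,b]^d$. There is an oracle $\phi_0\in\mathcal{O}$ such that, for all $T\ge1$,
\[
\epsilon^*(\mathcal{F},\mathbb{S},\phi_0)\ge
\frac{3}{16}\min\Big\{\sqrt{d/T},\;2d(b-a)\Big\}.
\]
\end{theorem}

The right side is at least $c\sqrt{d/T}$ for every $T\ge1$, with $c=\frac3{16}\min\{1,2\sqrt d\,(b-a)\}$. Taking $b=\min\{K,1/d\}$, the theorem applies to the class of all differentiable functions satisfying \eqref{eq:class}, whenever $a<b$. For example, $a=1/(2d)$ and $K\ge1/d$ give $\epsilon^*\ge\frac3{16}\sqrt{d/T}$ for all $T\ge d$.

\section{Proof of Theorem~\ref{thm:main}: Elementary Lower Bound}\label{sec:proof}

We define the oracle, show that it probably returns nothing but zeros, and then compare each function with its negative.

\subsection{Choosing the Oracle}

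At a query $x$, let $p=f(x)^2/(f(x)^2+\sigma^2)$ and
\[
\phi(x,f)=
\begin{cases}
f(x)/p & \text{with probability } p,\\
0 & \text{with probability } 1-p.
\end{cases}
\]
If $f(x)=0$, the answer is always $0$. Otherwise its mean is $f(x)$ and its variance is $f(x)^2/p-f(x)^2=\sigma^2$. Hence $\phi\in\mathcal{O}$.

\subsection{Lower Bounding the Probability of Seeing Only Zeros}

Fix $x^*\in\mathbb{S}$ and, for now, a deterministic model. Let $x_1,\dots,x_T$ be its queries and $v$ its output when every answer it receives is $0$. These do not depend on $\alpha$. If the true function is $g_\alpha$, the model follows this run for as long as the answers are zero. So all $T$ answers are zero with probability
\[
q_\alpha=\prod_{t=1}^T\frac{\sigma^2}{g_\alpha(x_t)^2+\sigma^2}
\ge1-\sum_{t=1}^T\frac{g_\alpha(x_t)^2}{\sigma^2},
\]
by the union bound $\prod_t(1-p_t)\ge1-\sum_tp_t$.

Let $\EX_\alpha$ denote the average over $\{-1,+1\}^d$. Cross terms average to zero, so \eqref{eq:h} gives
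\[
\EX_\alpha g_\alpha(x_t)^2
=\frac{\delta^2}{d^2}\sum_{i=1}^d h_i(x_t(i))^2
\le\frac{4\sigma^2\delta^2}{d}\le\frac{\sigma^2}{4T}.
\]
Therefore $\EX_\alpha q_\alpha\ge3/4$.

\subsection{Pairing Opposite Functions}

Let $R_\alpha$ be the risk at $g_\alpha$, and let $u_\alpha=\nabla g_\alpha(x^*)$. The all-zero run alone gives $R_\alpha\ge q_\alpha\Vert v-u_\alpha\Vert_1$. Since $g_{-\alpha}=-g_\alpha$, we have $q_{-\alpha}=q_\alpha$ and $u_{-\alpha}=-u_\alpha$. By the triangle inequality and \eqref{eq:h},
\[
\begin{split}
R_\alpha+R_{-\alpha}
&\ge q_\alpha\big(\Vert v-u_\alpha\Vert_1+\Vert v+u_\alpha\Vert_1\big)\\
&\ge2q_\alpha\Vert u_\alpha\Vert_1\ge2q_\alpha k\delta .
\end{split}
\]
Averaging over $\alpha$ yields $\EX_\alpha R_\alpha\ge\frac34k\delta$. For a randomized model, this holds for each value of its random seed, and hence after averaging over the seed. In either case some $g_\alpha\in\mathcal{F}$ has risk at least $\frac34k\delta$. \qed

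\section{Proof of Theorem~\ref{thm:fixed}: One Class for All Sample Sizes}

Let $f_0(x)=\frac{a+b}{2}\sum_i x(i)$ and
\[
\phi_0(x,f)=f_0(x)+\phi(x,f-f_0).
\]
This oracle is in $\mathcal{O}$ and does not depend on $T$. Take the linear case with $\delta=\min\{\frac14\sqrt{d/T},\,d(b-a)/2\}$. Every $f_0+g_\alpha$ has slopes in $[a,b]$, so it belongs to $\mathcal{F}$.

A model for $\phi_0$ becomes a model for $\phi$ if we add $f_0(x_t)$ to the answer at each query $x_t$ and subtract $\nabla f_0(x^*)$ from the output. The risk of the new model at $g_\alpha$ equals that of the old one at $f_0+g_\alpha$. By Theorem~\ref{thm:main} for the class $\mathcal{G}_\delta$, the maximum risk is at least $\frac34\delta$, as claimed. \qed

\section{Concluding Remarks}

The proof uses only that the random vector $\alpha$ is symmetric and has uncorrelated coordinates. Fewer than $4d$ hard functions therefore suffice, in place of exponentially many. To obtain them, take a Hadamard matrix whose order is the least power of two that is at least $d$, keep $d$ columns, and let $\alpha$ range over the rows and their negatives.

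Our oracle occasionally returns very large values, as the bounded-variance model permits. Like Theorem~1 of \cite{AH}, our result gives no bound for a prescribed noise law such as the Gaussian, and we do not claim that its dependence on $d$ is optimal. The particular oracle and packing that occur inside the proof in \cite{AH} are treated in the appendix, which is not used above.

\appendix

\section{Details about the Original Oracle and Packing}

The proof in \cite{AH} makes two choices that do not appear in the statement of its theorem. It restricts $\alpha$ to a set $\mathcal{V}$ of $N\ge(2/\sqrt e)^{d/2}$ sign vectors, any two of which differ in at least $d/4$ places. Its oracle $\phi_{\rm coin}$ draws a uniform index $i$, draws a sign $s$ with probability $(1+2\delta\alpha_is)/2$, and returns $s\,h_i(x(i))/2$. The conclusion is that $\epsilon^*\ge k\delta/18$ when $\delta\le1/4$ and $16T\delta^2+\log2<\frac23\log N$.

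For a reader who wants this exact instance, we recover it by the standard second-moment change of measure (see \cite[Chapter~2]{Tsybakov}). We claim no novelty for this method.

\begin{proposition}
Suppose that $\mathcal{F}$ contains $g_\alpha$ for all $\alpha\in\mathcal{V}$, that $0<\delta\le1/4$, and that $16T\delta^2\le\log N$. Then $\epsilon^*(\mathcal{F},\mathbb{S},\phi_{\rm coin})\ge k\delta/18$.
\end{proposition}

\begin{proof}
The hypotheses force $N\ge2$. Fix $x^*$ and a model. Its output is a function of its seed and of the oracle's draws $(i_t,s_t)_{t\le T}$. Let $P_\alpha$ be their joint law under $g_\alpha$, and let $P_0$ be their law when the signs are fair. The density $L_\alpha=dP_\alpha/dP_0=\prod_t(1+2\delta\alpha_{i_t}s_t)$ satisfies
\[
\EX_0L_\alpha^2=(1+4\delta^2)^T\le e^{4T\delta^2}\le N^{1/4}.
\]
By \eqref{eq:h}, the gradients $\nabla g_\alpha(x^*)$, $\alpha\in\mathcal{V}$, are at $\ell_1$-distance at least $k\delta/2$ from each other. The events
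\[
A_\alpha=\{\Vert\widehat\nabla-\nabla g_\alpha(x^*)\Vert_1<k\delta/4\}
\]
are thus disjoint, and one of them has $P_0(A_\alpha)\le1/N$. For that $\alpha$, the Cauchy--Schwarz inequality gives
\[
P_\alpha(A_\alpha)\le\sqrt{P_0(A_\alpha)\EX_0L_\alpha^2}\le N^{-3/8}<\frac79 .
\]
The risk at $g_\alpha$ is therefore at least $\frac29\cdot\frac{k\delta}{4}=\frac{k\delta}{18}$.
\end{proof}

\end{document}
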